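# A Short Proof of Coverage for Federated Conformal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates one prediction set on $N$ scores held by $K$ heterogeneous clients. Lu, Yu, Karimireddy, Jordan, and Raskar (2023) showed that, under partial exchangeability, its coverage lies between $1-\alpha$ and $1-\alpha+K/(N+K)$. We prove this theorem with a single counting inequality. The inequality is the lower bound, and applying it to the negated scores gives the upper bound. The proof needs no conditioning, no distribution of ranks, no tie-breaking, and no earlier coverage result. It allows unequal sample sizes and dependent clients.

## 1. Introduction

When several hospitals share a diagnostic model, they need to know how far its output can be trusted. Conformal prediction (Vovk et al., 2005) answers with a set of labels that contains the true one with a prescribed probability. Its classical guarantee assumes exchangeable data, and hospitals that serve different populations do not supply such data.

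Lu et al. (2023) showed that symmetry within each client is enough. Suppose client $k$ holds $n_k$ calibration points and supplies the test point with probability proportional to $n_k+1$. Their method pools the $N=\sum_{k=1}^K n_k$ calibration scores and takes the $\lceil(1-\alpha)(N+K)\rceil$-th smallest as its threshold. Their main result (Theorem 4.3) states that the resulting set $\mathcal C_\alpha$ satisfies

$$
1-\alpha\;\le\;\mathbf P\big(Y_{\rm test}\in\mathcal C_\alpha(X_{\rm test})\big)\;\le\;1-\alpha+\frac{K}{N+K}. \tag{1}
$$

The original proof locates the pooled threshold within each client's list of scores. This can be avoided. Give every client one extra score, and lower the threshold to the order statistic of the same rank $r$ among all $N+K$ scores. The lowered threshold is symmetric in the scores, so its coverage is the expected fraction of scores at or below it. That fraction is at least $r/(N+K)$ by definition. Reading the same statement from the top of the list gives the upper bound.

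We contribute the following:

1. A self-contained proof of both sides of Eq. (1) from one inequality (Appendix A.2).
2. A form of the bounds that remains valid with ties, and its consequence for approximate quantiles.
3. An example in which the bounds of this form are attained.

## 2. Preliminaries

### 2.1 Conformal Prediction

**Scores and sets.** Fix a score function $S:\mathcal X\times\mathcal Y\to\mathbb R$ and a level $\alpha\in(0,1)$. Write $S_{\rm test}=S(X_{\rm test},Y_{\rm test})$. A threshold $q$ defines the set $\{y:S(X,y)\le q\}$, which covers the test label exactly when $S_{\rm test}\le q$.

**Exchangeable data.** For $K=1$, Eq. (1) is the classical guarantee (Vovk et al., 2005; Lei et al., 2018). A standard proof shows that the coverage event is unchanged when the test score is added to the calibration sample, and then uses the symmetry of the enlarged sample (Tibshirani et al., 2019; Angelopoulos et al., 2024, Chapter 3). We borrow the symmetric threshold from this argument. Passing between upper and lower quantiles by negation is also standard; see, for example, Barber et al. (2021).

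**Other symmetries.** Symmetrization has been extended to hierarchical data by Lee et al. (2023) and to general group invariance by Dobriban and Yu (2023). Following the former, Matlia et al. (2026) bound a calibration threshold below by an order statistic of an enlarged pool, as we do. In these hierarchical settings the groups are exchangeable with one another, which is not assumed of the clients here.

### 2.2 Federated Calibration

Client $k\in[K]$ holds the scores $S_i^k=S(X_i^k,Y_i^k)$ for $i\in[n_k]$. Let $D$ be the vector of all $N$ calibration scores, and let

$$q_1\le q_2\le\dots\le q_N$$

be their sorted values. Set $q_r=+\infty$ for $r>N$, and write $M=N+K$. The federated conformal predictor is

$$
\hat q_\alpha=q_{\lceil(1-\alpha)M\rceil},\qquad \mathcal C_\alpha(X)=\{y\in\mathcal Y:S(X,y)\le\hat q_\alpha\}.
$$

Lu et al. use the word "largest" for this order statistic, but their algorithm and proof count from the bottom, as we do.

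Later work has extended the method. Kang et al. (2024) treat Byzantine clients. Wen et al. (2026) obtain group-conditional coverage for i.i.d. sampling within clients, through augmented quantile regression. Bhattacharyya and Barber (2024) prove a lower bound for a differently weighted threshold with independent groups. They too draw one extra point per group, but swap it with each calibration point in turn and bound the change in the empirical distribution. Bhattacharyya et al. (2026) use such swaps for macro-coverage.

For the two-sided statement under partial exchangeability, the simplest earlier proof we know is the original one. Our contribution is to show that the two classical devices of Section 2.1 suffice to replace it.

## 3. Challenges of Proving Federated Coverage

Three points need care. The first concerns the method of proof, and the other two concern the statement.

### 3.1 Random Client Counts

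Let $m_k$ be the number of calibration scores of client $k$ that are at most $\hat q_\alpha$. Lu et al. condition on each client's $n_k+1$ unordered scores, including the extra one. They then bound that client's coverage below by $m_k/(n_k+1)$, treating $m_k$ as fixed by the conditioning.

However, $m_k$ is in general still random. Take $n_1=n_2=1$ and $\alpha=3/4$, so that $\hat q_\alpha=q_1$. Let the two unordered pairs be $\{1,4\}$ and $\{2,3\}$. Then $m_1=1$ if the first client's calibration score is $1$, and $m_1=0$ if it is $4$. That route therefore needs a further argument about an order statistic with a data-dependent index. Our proof never introduces these counts.

### 3.2 Tied Scores

If all scores equal the same constant, the coverage is $1$. The upper bound in Eq. (1) thus requires a condition on ties. Lu et al. state their formal assumption in terms of a joint density, which excludes them. We need only that the test score almost surely differs from the threshold.

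### 3.3 Dependence of the Test Score

The mixture condition must describe the test score jointly with the calibration data. Take $K=n_1=1$ and $\alpha=1/2$. Let $S_1^1$ be uniform on $[0,1)$, and set $S_{\rm test}=(S_1^1+0.1)\bmod 1$. The test score has the correct marginal law, yet the coverage is $0.1$.

## 4. Methods

We first state the assumption and the theorem, and then turn to approximate quantiles.

### 4.1 Coverage under Partial Exchangeability

**Assumption 4.1** (Partial exchangeability). There are a probability vector $\lambda$ and extra real-valued scores $S^k_{n_k+1}$, $k\in[K]$, with the following properties.

(i) The joint law of the $M$ scores $(S_i^k)_{k\in[K],\,i\in[n_k+1]}$ is unchanged by permuting the scores within any client.

(ii) For every Borel set $B$,

$$
\mathbf P\big((D,S_{\rm test})\in B\big)=\sum_{k=1}^K\lambda_k\,\mathbf P\big((D,S^k_{n_k+1})\in B\big).
$$

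*Remark 4.2.* This is the assumption of Lu et al., with the mixture written jointly as Section 3.3 requires; see Appendix A.1. Scores may be dependent both within and across clients, and the clients' distributions may differ arbitrarily.

**Theorem 4.3.** *Suppose Assumption 4.1 holds with $\lambda_k=(n_k+1)/M$. Then, for every $r\in[N]$,*

$$
\mathbf P(S_{\rm test}\le q_r)\ge\frac rM
\qquad\text{and}\qquad
\mathbf P(S_{\rm test}<q_r)\le\frac{r-1+K}{M}. \tag{2}
$$

*The lower bound in Eq. (1) holds for every $\alpha\in(0,1)$. The upper bound holds whenever $\mathbf P(S_{\rm test}=\hat q_\alpha)=0$, and in particular when the $M$ scores have a joint density.*

Appendix A.2 gives the complete proof.

**Comparison with the original proof.** The original argument conditions on $K$ lists of order statistics, applies a rank bound inside each client, adds the client counts, and removes the conditioning. Its upper bound is a second calculation that singles out the client owning the threshold. Our proof uses none of these steps, and so does not meet the difficulty of Section 3.1.

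**Comparison with the exchangeable case.** The proof is the same for every $K$, and at $K=1$ it proves the classical two-sided guarantee. It does not need the equality of coverage events used in the standard argument of Section 2.1. It needs only that adding numbers to a list cannot raise its $r$-th smallest entry.

### 4.2 Approximate Quantiles

A server that receives sketches of the scores finds the target rank only approximately. Since Eq. (2) holds at every rank, it covers this case too.

**Corollary 4.4.** *In the setting of Theorem 4.3, let $r=\lceil(1-\alpha)M\rceil$. Let $R\in[N]$ be any random index with $|R-r|\le\varepsilon N$ almost surely. Then*

$$
1-\alpha-\frac{\varepsilon N}{M}\;\le\;\mathbf P(S_{\rm test}\le q_R)\;\le\;1-\alpha+\frac{\varepsilon N+K}{M},
$$

*where the upper bound assumes $\mathbf P(S_{\rm test}=q_R)=0$.*

This gives the bounds of Corollary 4.5 of Lu et al., with the error measured from the rank that their algorithm targets.

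## 5. A Sharp Example

Let all $M$ scores be independent, with those of client $k$ uniform on $(k-1,k)$, and take $\lambda_k=(n_k+1)/M$. Given $r\in[N]$, write $r=n_1+\dots+n_{j-1}+u$ with $1\le u\le n_j$. Then $q_r$ is the $u$-th smallest calibration score of client $j$.

A test score from client $k$ is covered with probability $1$ if $k<j$, with probability $u/(n_j+1)$ if $k=j$, and with probability $0$ if $k>j$. Hence

$$
\mathbf P(S_{\rm test}<q_r)=\mathbf P(S_{\rm test}\le q_r)=\frac{\sum_{k<j}(n_k+1)+u}{M}=\frac{r-1+j}{M}.
$$

The first bound in Eq. (2) is attained when $j=1$, and the second when $j=K$.

## 6. Conclusion and Future Work

The two federated coverage bounds are the same inequality, applied at opposite ends of the sorted scores. The term $K/(N+K)$ appears because the $N$ calibration scores account for only $N/(N+K)$ of the enlarged sample. The proof relies on all clients sharing one threshold. It would be useful to find an equally short analysis of thresholds that are personalized to each client while still using the other clients' data.

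## References

Angelopoulos, A. N., Barber, R. F., and Bates, S. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. Predictive inference with the jackknife+. *Annals of Statistics*, 49(1), 2021.

Bhattacharyya, A. and Barber, R. F. Group-weighted conformal prediction. arXiv:2401.17452, 2024.

Bhattacharyya, A., Ding, T., and Barber, R. F. Conformal prediction with macro-coverage guarantees. arXiv:2606.28598, 2026.

Dobriban, E. and Yu, M. SymmPI: Predictive inference for data with group symmetries. arXiv:2312.16160, 2023.

Kang, M., Lin, Z., Sun, J., Xiao, C., and Li, B. Certifiably Byzantine-robust federated conformal prediction. In *ICML*, 2024. arXiv:2406.01960.

Lee, Y., Barber, R. F., and Willett, R. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523), 2018.

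Lu, C., Yu, Y., Karimireddy, S. P., Jordan, M. I., and Raskar, R. Federated conformal predictors for distributed uncertainty quantification. In *ICML*, PMLR 202:22942–22964, 2023. arXiv:2305.17564.

Matlia, P., Moya, C., and Lin, G. Conformalized quantum DeepONet ensembles: Towards scalable operator learning with distribution-free guarantees. arXiv:2605.00330, 2026.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. Conformal prediction under covariate shift. In *NeurIPS*, 2019.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Wen, H., Simeone, O., and Xing, H. Efficient federated conformal prediction with group-conditional guarantee. arXiv:2603.14198, 2026.

## A. Definitions and Proofs

### A.1 Partial Exchangeability

The extra scores and condition (i) come from Appendix A.1 of Lu et al. Condition (ii) says that, jointly with $D$, the test score is distributed as the extra score of a client chosen independently with probabilities $\lambda$. Their appendix displays the mixture only for the marginal law of $S_{\rm test}$. Their proof uses the joint form when it splits the coverage probability over clients, and Section 3.3 shows that the marginal form alone would make the theorem false.

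In the usual sampling model, the clients independently draw i.i.d. data from distributions $\mathbb P_k$, and the test point is an independent draw from $\sum_k\lambda_k\mathbb P_k$. Both conditions then hold if $S^k_{n_k+1}$ is the score of one more independent draw from $\mathbb P_k$.

### A.2 Proof of Theorem 4.3

*Proof.* **Lower bound.** Fix $r\in[N]$, and let $t$ be the $r$-th smallest of all $M$ scores. These include the calibration scores, so $t\le q_r$. Swapping two scores of one client changes neither $t$ nor, by (i), the joint law of the scores. Thus $\mathbf P(S_i^k\le t)$ does not depend on $i$. Starting from (ii),

$$
\begin{aligned}
\mathbf P(S_{\rm test}\le q_r)
&=\sum_{k=1}^K\frac{n_k+1}{M}\,\mathbf P(S^k_{n_k+1}\le q_r)\\
&\ge\sum_{k=1}^K\frac{n_k+1}{M}\,\mathbf P(S^k_{n_k+1}\le t)
=\frac1M\,\mathbb E\,\#\{(k,i):S_i^k\le t\}
\;\ge\;\frac rM,
\end{aligned} \tag{3}
$$

because at least $r$ of the $M$ scores are at most $t$.

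**Upper bound.** The negated scores also satisfy Assumption 4.1, and their $(N+1-r)$-th smallest calibration value is $-q_r$. Applied to them, Eq. (3) reads

$$
\mathbf P(S_{\rm test}\ge q_r)\ge\frac{N+1-r}{M}.
$$

Taking complements gives $\mathbf P(S_{\rm test}<q_r)\le(r-1+K)/M$, which completes Eq. (2).

**Choice of rank.** Let $r=\lceil(1-\alpha)M\rceil$, so that $r-1<(1-\alpha)M\le r$. If $r\le N$, Eq. (2) gives the lower bound in Eq. (1), and gives the upper bound when $\mathbf P(S_{\rm test}=q_r)=0$. A joint density makes the $M$ scores almost surely distinct, which implies this condition by (ii). If $r>N$, the coverage is $1$, and Eq. (1) holds because $(1-\alpha)M+K>N+K=M$. ∎

### A.3 Proof of Corollary 4.4

*Proof.* Let $d=\lfloor\varepsilon N\rfloor$, so that $r-d\le R\le r+d$. Since $q_j$ is nondecreasing in $j$, Eq. (2) gives

$$
\mathbf P(S_{\rm test}\le q_R)\ge\frac{r-d}{M},\qquad
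\mathbf P(S_{\rm test}<q_R)\le\frac{r+d-1+K}{M}.
$$

The first inequality is trivial if $r-d<1$, and the second if $r+d>N$. The claim follows from $d\le\varepsilon N$ and $r-1<(1-\alpha)M\le r$. ∎
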